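\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nS}[1]{\Vert #1\Vert_S}
\newcommand{\nN}[1]{\Vert #1\Vert_N}
\newcommand{\nF}[1]{\Vert #1\Vert_F}
\newcommand{\nE}[1]{\Vert #1\Vert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{How Sparse Can Deterministic Matrix Completion Be?\\
Exact and Stable Recovery at Nearly Linear Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burnwal and Vidyasagar gave conditions under which nuclear norm minimization
recovers a matrix of rank $r$ from its entries on a fixed biregular graph.
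The conditions involve the coherence $\mu_0$ and a constant $\theta$ that
measures how far the sampled rows of the singular vector matrices are from
isotropic. They require degree at least of order $\mu_0^2r^3$, and their
spectral condition alone requires degree of order $\mu_0^2r^2$ on any sparse
graph. We show how far this can be improved by a different choice of graph.

For every $\theta<1$ we construct biregular graphs of arbitrarily large size
and of degree $O_\theta(\mu_0r\log^4(2\mu_0r))$ on which nuclear norm
minimization recovers \emph{every} matrix with these constants, exactly and
stably. For $\theta>1/3$ this is optimal up to the logarithmic factor: on
every sufficiently large biregular graph, the degree must exceed $\mu_0r$.
For $\theta$ below an absolute constant the answer is different. Coherence is
then unnecessary, and an explicit graph of degree $3r$ suffices. The dual
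certificates come from transporting positive definite matrices along an
expander, with estimates that do not depend on the rank.
\end{abstract}

\section{Introduction}

\subsection{General Statement}

Most guarantees for matrix completion fix a low-rank matrix and then draw the
sampled locations at random. A deterministic guarantee reverses the order.
The locations are fixed first, and they must work for all matrices in a
class. Bhojanapalli and Jain \cite{BJ} and Burnwal and Vidyasagar \cite{BV}
pursued such guarantees by sampling along the edges of a Ramanujan graph.
The condition in \cite{BV} needs at least of order $r^3$ samples in each row,
while the experiments there succeed with about $3r$. That paper asks how
close its condition is to being necessary.

In this paper we keep the recovery method and the assumptions on the matrix,
and we ask for the smallest degree that any biregular graph can achieve. It
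turns out to be nearly linear in the rank. The graphs that we use to achieve
it are far from Ramanujan.

\subsection{Problem Definition}

We write $[n]=\{1,\dots,n\}$, and $A^i$ for the $i$-th row of $A$. The
spectral, nuclear and Frobenius norms are $\nS{\cdot}$, $\nN{\cdot}$ and
$\nF{\cdot}$. Logarithms are natural, and $C,c$ denote positive absolute
constants that may change from line to line.

A sample set $\Omega\subseteq[n_r]\times[n_c]$, with indicator matrix
$E_\Omega$, is \textbf{biregular} if it has $d_r$ elements in each row and
$d_c$ elements in each column. Put
\[
\alpha=\frac{d_r}{n_c}=\frac{d_c}{n_r},\qquad
d=\min\{d_r,d_c\},\qquad n=\min\{n_r,n_c\}.
\]
We observe $E_\Omega\circ(X+\mathcal W)$, where $\nF{\mathcal W}\le\epsilon$,
and solve
\begin{equation}\label{eq:nnm}
\min_{Z}\ \nN{Z}\quad\text{subject to}\quad
\nF{E_\Omega\circ(Z-X-\mathcal W)}\le\epsilon .
\end{equation}
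The case $\epsilon=0$ is exact completion.

\begin{definition}\label{def:theta}
Let $X$ have rank $r\ge1$ and reduced singular value decomposition
$U\Gamma V^\top$. Its \textbf{coherence} $\mu_0$ is the least number such that
$\nE{U^i}^2\le\mu_0r/n_r$ and $\nE{V^j}^2\le\mu_0r/n_c$ for all $i,j$.
Its \textbf{isotropy constant} $\theta_\Omega(X)$ is the least $\theta$ such
that, for every column $j$ and every row $i$ respectively,
\begin{equation}\label{eq:iso}
\Big\Vert\frac1\alpha\sum_{i:(i,j)\in\Omega}U^{i\top}U^i-I\Big\Vert_S\le\theta,
\qquad
\Big\Vert\frac1\alpha\sum_{j:(i,j)\in\Omega}V^{j\top}V^j-I\Big\Vert_S\le\theta .
\end{equation}
\end{definition}

Assumption (A1) of \cite{BJ,BV} is a bound on $\mu_0$. Their assumption (A2)
asks for \eqref{eq:iso} over \emph{all} sets of $d_c$ rows and $d_r$ columns,
but the proof in \cite{BV} uses only the sets in \eqref{eq:iso}. We work with
this weaker assumption, so our recovery theorems also hold under (A2). The
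distinction matters for sparse graphs. The Appendix shows that (A2) with a
fixed $\theta<1$ and $r\ge2$ keeps $\alpha$ bounded away from zero. In
contrast, by standard covariance estimates \cite{Ver}, uniformly random
singular vectors satisfy \eqref{eq:iso} with high probability on any
biregular graph with $d\ge C(r+\log(n_r+n_c))/\theta^2$.

\subsection{Contributions of the Present Paper}

We give two constructions and a lower bound. The first construction works for
every $\theta<1$, and its degree is linear in $\mu_0r$ up to logarithms and
independent of the size of the matrix. The lower bound applies to arbitrary
large biregular graphs, and shows that this dependence on $\mu_0r$ is
necessary when $\theta>1/3$. The second construction shows that the lower
bound cannot extend to all $\theta$: for small $\theta$, degree $3r$ suffices
with no assumption on coherence.

\section{Literature Review}

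\subsection{Probabilistic Sampling}

Cand\`es and Recht \cite{CR} proved exact recovery from random samples, and
Cand\`es and Plan \cite{CP} proved stable recovery. For square matrices,
order $\mu_0rn\log n$ random samples are necessary \cite{CT}. Chen
\cite{Chen} proved that $O(\mu_0rn\log^2n)$ suffice, and recent preprints
remove the extra logarithm \cite{Har,Yan}. In these results the matrix is
fixed before the samples are drawn.

\subsection{Deterministic Sampling}

Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $E_\Omega$,
and let $\phi=(\sigma_2/\sigma_1)\mu_0r$. The main theorem of \cite{BV}
assumes that
\begin{equation}\label{eq:BV}
\theta+\phi<1,\qquad
\alpha>\frac{r(\theta^2+\phi^2)}{(1-\theta-\phi)(1-\phi^2)} .
\end{equation}
When these hold with room to spare, its error bound for \eqref{eq:nnm} is of
order $\sqrt{n/\alpha}\,\epsilon$. Earlier, \cite[Theorem 4.2]{BJ} asserted
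exact recovery on Ramanujan graphs for $\theta\le1/6$ and
$d\ge144\mu_0^2r^2$; a gap in its proof is identified in \cite{BV}. It is
also shown in \cite{BJ} that coherence alone cannot give a deterministic
guarantee. Xu, Li and Lin \cite{XLL} analyze projected gradient methods on
Ramanujan graphs for $\theta\le1/64$, with degree of order $\mu_0^2r^3$ for
well-conditioned matrices.

Other work on fixed sample sets concerns approximate recovery
\cite{HSS,FNPPW}, or unique completability of generic matrices \cite{PBN}.
Sampling whole blocks, as we do, is not a new idea. For example, Bishop and Yu
\cite{BY} complete positive semidefinite matrices algebraically from
overlapping principal submatrices. We know of no earlier guarantee of exact
recovery by \eqref{eq:nnm}, for all matrices with given $\mu_0$ and $\theta$,
with degree subquadratic in $r$.

\subsection{Basic Concepts from Graph Theory and Operator Theory}

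Consider a $3$-regular bipartite multigraph with $N$ vertices on each side.
We write an edge as $e=(a,b)$, with $a$ on the left and $b$ on the right. The
graph is a union of three perfect matchings. After relabeling, its biadjacency
matrix is therefore $B=I+S_1+S_2$, with permutation matrices $S_1,S_2$. We say
that it has \textbf{gap} $\gamma$ if every function $f$ from its $2N$ vertices
to a Euclidean space, with mean $\bar f$, satisfies
\begin{equation}\label{eq:gap}
\gamma\sum_v\Vert f_v-\bar f\Vert^2\le\sum_{e=(a,b)}\Vert f_a-f_b\Vert^2 .
\end{equation}
For every $N\ge2$ there is such a multigraph with $\sigma_2(B)\le2\sqrt2$,
and hence with gap $3-2\sqrt2$ \cite{MSS}. It can be found in polynomial time
\cite{Coh}.

Let $\psi(x)=\sgn(x)|x|^{1/2}$, applied to a symmetric matrix through its
eigenvalues. This is the noncommutative Mazur map. Ricard's theorem
\cite{Ric}, with $p=1$ and $q=2$, gives an absolute constant $C_R$ such that
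\begin{equation}\label{eq:ricard}
\nF{\psi(A)-\psi(A')}^2\le C_R\nN{A-A'}
\end{equation}
for symmetric matrices $A,A'$ of any size. The theorem is stated on the unit
ball, and extends to all $A,A'$ by homogeneity.

\section{New Results}

\subsection{Theorem Statements}

The theorems are stated here, and are proved in Section \ref{sec:proofs}
after the preliminary results of Section \ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $0\le\theta<1$, and put $\Lambda=(2/(1-\theta))^{C}$ for a suitable
absolute constant $C$. There is a positive integer $m\le\Lambda$ with the
following property. For every $N\ge2$ and all positive multiples $s,t$ of $m$,
there is a biregular set $\Omega\subseteq[Ns]\times[Nt]$, with
$s\le d_c\le2s$ and $t\le d_r\le2t$, such that whenever
\begin{equation}\label{eq:hyp}
\theta_\Omega(X)\le\theta\qquad\text{and}\qquad
d\ge\Lambda\,\mu_0r\log^4(d_r+d_c),
\end{equation}
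every solution $\hat X$ of \eqref{eq:nnm} satisfies
\[
\nF{\hat X-X}\le\Lambda\sqrt{n/\alpha}\;\epsilon .
\]
In particular, $X$ is the unique solution when $\epsilon=0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For $1/3<\theta<1$ there is a constant $C_\theta$ with the following
property. Let $\Omega$ be any biregular set and $r$ any positive integer such
that
\[
n\ge C_\theta d_rd_c,\qquad d\ge C_\theta\big(r+\log(d_rd_c)\big).
\]
Then there is a matrix $X$ of rank $r$, with $\theta_\Omega(X)\le\theta$ and
$\mu_0r\le d$, that is not a solution of \eqref{eq:nnm} for $\epsilon=0$.
\end{theorem}

\begin{theorem}\label{thm:three}
There is an absolute constant $\theta_0>0$ with the following property. Let
$N=17N_0$ with $N_0\ge2$, and let $s,t\ge1$. There is a biregular set
$\Omega\subseteq[Ns]\times[Nt]$ with $d_c=3s$ and $d_r=3t$, computable in
polynomial time, such that whenever $\theta_\Omega(X)\le\theta_0$, every
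solution of \eqref{eq:nnm} satisfies
\[
\nF{\hat X-X}\le C\sqrt{n/\alpha}\;\epsilon .
\]
For each $r\le\min\{s,t\}$, the condition $\theta_\Omega(X)\le\theta_0$ holds
on a nonempty open subset of the matrices of rank $r$. In particular, one may
take $d_r=d_c=3r$.
\end{theorem}

\subsection{Sample Complexity Analysis}

We first note what \eqref{eq:BV} demands of an arbitrary biregular graph. The
squared singular values of $E_\Omega$ sum to $|\Omega|=n\max\{d_r,d_c\}$, and
$\sigma_1^2=d_rd_c=\alpha|\Omega|$. Hence
$(\sigma_2/\sigma_1)^2\ge(1-\alpha)/d$. The two conditions in \eqref{eq:BV}
therefore force, respectively,
\[
d>(1-\alpha)\mu_0^2r^2\qquad\text{and}\qquad
d>\frac{1-\alpha}{\alpha}\,\mu_0^2r^3 .
\]
For square matrices, the second inequality makes $d$ grow at least like
$\sqrt n$.

Now consider square matrices with $n\to\infty$. The theorems give the
following picture.
\begin{enumerate}
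\item For $\theta\le\theta_0$, degree $3r$ suffices. Any method that recovers
an open set of rank-$r$ matrices needs $r(2n-r)$ samples, the dimension of
that set. So the constant $3$ cannot be lowered below $2$.
\item For every $\theta<1$, degree $O_\theta(\mu_0r\log^4(2\mu_0r))$ suffices.
For $\theta>1/3$, Theorem \ref{thm:lower} shows that the second condition in
\eqref{eq:hyp} cannot be replaced by $d\ge\mu_0r$, whichever graph is used.
\item For $\theta\ge1$, no graph with $\alpha\le1/2$ works, for any method.
Let $u$ be a constant unit vector. Let $v$ be a unit vector that vanishes on
the columns sampled in row $1$ and is constant elsewhere. Then $uv^\top$ has
$\mu_0\le2$ and $\theta_\Omega=1$. Negating its first row changes neither
these constants nor the samples.
\end{enumerate}

The graph in Theorem \ref{thm:main} has one component, of size $s\times t$,
that is obtained by the probabilistic method. It is chosen once, independently
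of $N$ and $X$. It can also be found by exhaustive search in time depending
only on the degrees.

\section{Preliminary Results}\label{sec:prelim}

We begin with the graphs from which both sample sets are built.

\begin{lemma}\label{lem:base}
There are absolute constants $\gamma\in(0,3-2\sqrt2]$ and $C_0$ as follows.
For $N=17N_0$ with $N_0\ge2$, there is a $3$-regular bipartite graph with $N$
vertices on each side, no multiple edges, and gap $\gamma$, such that
\[
\Vert x\Vert_\infty\le C_0\Vert Bx\Vert_\infty,\qquad
\Vert x\Vert_\infty\le C_0\Vert B^\top x\Vert_\infty
\qquad\text{for all }x\in\R^N .
\]
\end{lemma}

\begin{proof}
The cube has left vertices $a_0,\dots,a_3$ and right vertices
$b_0,\dots,b_3$, with $a_i$ joined to $b_j$ for $i\ne j$. To \emph{insert a
cube} in an edge $(a,b)$, delete $(a,b)$ and $(a_0,b_1)$, and add $(a,b_1)$ and
$(a_0,b)$. Start from a multigraph $I+S_1+S_2$ of size $N_0$ with gap
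$3-2\sqrt2$, and insert two cubes in series in every edge of $S_1$ and $S_2$.
The result is simple and $3$-regular, with $17N_0$ vertices on each side.

Let $x$ be a function on the right vertices with $\Vert Bx\Vert_\infty\le1$.
Consider one cube, let $b$ be the outside neighbor of $a_0$, and write
$x_i=x_{b_i}$. The four numbers
\[
y_0=x_b+x_2+x_3,\quad y_1=x_0+x_2+x_3,\quad
y_2=x_0+x_1+x_3,\quad y_3=x_0+x_1+x_2
\]
lie in $[-1,1]$. Solving these equations gives $|x_i|\le|x_b|+3$ for all $i$,
and
\[
2x_1=-x_b+y_0-2y_1+y_2+y_3 .
\]
Thus $|x_1+x_b/2|\le5/2$. After two insertions in an original edge $(a,b)$,
the value at the new neighbor of $a$ is within $15/4$ of $x_b/4$. Let $M$ be
the maximum of $|x|$ on the original right vertices. The constraint at each
original left vertex gives $M\le1+2(M/4+15/4)$, so $M\le17$. Hence
$\Vert x\Vert_\infty\le23$. The construction is symmetric in the two sides,
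so the same argument applies to $B^\top$.

For the gap, let $\mathcal E$ be the right side of \eqref{eq:gap} for the new
graph. Each replaced edge $e$ becomes a connected graph on $18$ vertices,
including its endpoints. Let $\mathcal E_e$ be its contribution to
$\mathcal E$. Any two of its vertices satisfy
$\Vert f_u-f_v\Vert^2\le17\mathcal E_e$. If $z$ is the mean of $f$ on the
original vertices, then \eqref{eq:gap} for the original graph bounds the sum
of $\Vert f_v-z\Vert^2$ over these vertices by $C\mathcal E$. Each new vertex
on $e=(a,b)$ satisfies
$\Vert f_v-z\Vert^2\le2\Vert f_a-z\Vert^2+34\mathcal E_e$. So the sum over all
vertices is at most $C\mathcal E$, and replacing $z$ by $\bar f$ only
decreases it.
\end{proof}

From now on, a \textbf{base graph} is a multigraph $B=I+S_1+S_2$ with this gap
$\gamma$. Base graphs exist for all $N\ge2$.

The next lemma routes matrix-valued demands through a base graph, with a
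constant that is independent of the size of the matrices. The use of Mazur
maps to transfer \eqref{eq:gap} to other norms goes back to Matou\v{s}ek
\cite{Mat} and, for the nuclear norm, to Ozawa \cite{Oza}.

\begin{lemma}\label{lem:flow}
Assign symmetric $r\times r$ matrices $g_v$, with $\nS{g_v}\le\beta$, to the
vertices of a base graph. Suppose that their sums over the two sides are
equal. Then there are symmetric matrices $F_e$ such that
$\sum_{e\ni v}F_e=g_v$ for every vertex $v$, and
$\nS{F_e}\le C_R\beta/\gamma$ for every edge $e$.
\end{lemma}

\begin{proof}
Let $(f_v)$ be any family of symmetric matrices. Choose a symmetric $z$ that
minimizes $\sum_v\tr|f_v-z|^{3/2}$. The gradient vanishes at $z$, so
$\sum_v\psi(f_v-z)=0$. By \eqref{eq:gap} and \eqref{eq:ricard},
\begin{equation}\label{eq:poincare}
\sum_v\nN{f_v-z}=\sum_v\nF{\psi(f_v-z)}^2
\le\frac{C_R}{\gamma}\sum_{e=(a,b)}\nN{f_a-f_b}.
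\end{equation}
The quantity $\sum_a\ip{g_a}{f_a}-\sum_b\ip{g_b}{f_b}$ is unchanged when $z$
is subtracted from every $f_v$. By \eqref{eq:poincare}, it is a linear
functional of $(f_a-f_b)_e$, of norm at most $C_R\beta/\gamma$ with respect to
the sum of the nuclear norms. By the Hahn--Banach theorem it equals
$\sum_e\ip{F_e}{f_a-f_b}$ for symmetric matrices with
$\nS{F_e}\le C_R\beta/\gamma$. Comparing the coefficients of each $f_v$
finishes the proof.
\end{proof}

A \textbf{profile} is a family $G=(G_a)_{a\in[N]}$ of positive definite
$r\times r$ matrices with $G_a\preceq2I$ and average $I$. Let
$\bg\in\R^{Nr\times r}$ be obtained by stacking the matrices
$N^{-1/2}G_a^{1/2}$. Then $\bg^\top\bg=I$. For a profile $H$, define $\bh$ in
the same way.

\begin{definition}
Fix a base graph $B$. A \textbf{$k$-step transport} from $G$ to $H$ with
\textbf{margin} $\omega>0$ is a matrix $K\in\R^{Nr\times Nr}$ whose
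$r\times r$ blocks $K_{ab}$ vanish when $(B^k)_{ab}=0$, and which satisfies
\[
K\bh=\bg,\qquad K^\top\bg=\bh,\qquad \nS{K-\bg\bh^\top}\le1-\omega .
\]
\end{definition}

Every transport has $\nS K=1$. Fix the absolute constant
$\tau=\min\{\gamma/(6C_R),\gamma/24\}$.

\begin{lemma}\label{lem:one}
Let $G,H$ be profiles with $G_a\succeq\kappa I$ and
$\nS{G_a-H_a}\le\tau\kappa$ for all $a$. Then there is a one-step transport
from $G$ to $H$ with margin $\tau\kappa$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:flow} with $g_a=0$ on the left and $g_b=H_b-G_b$ on the
right. This gives $\nS{F_e}\le\kappa/6$. Put $\Pi_e=(\kappa/3)I+F_e$, and add
$G_a-\kappa I$ when $e$ is the edge $(a,a)$ of the identity matching. Then
\[
\Pi_e\succeq\frac\kappa6I,\qquad
\sum_{e\ni a}\Pi_e=G_a\ \text{ on the left},\qquad
\sum_{e\ni b}\Pi_e=H_b\ \text{ on the right}.
\]
Define $K_{ab}=G_a^{-1/2}\big(\sum_{e=(a,b)}\Pi_e\big)H_b^{-1/2}$. The two sums
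give $K\bh=\bg$ and $K^\top\bg=\bh$. In particular,
$K-\bg\bh^\top=(I-\bg\bg^\top)K$.

Let $x,y\in\R^{Nr}$ be unit vectors with $\bg^\top x=0$. Put
$\xi_a=G_a^{-1/2}x_a$ and $\zeta_b=H_b^{-1/2}y_b$, and let $z$ be the mean of
these $2N$ vectors. Since $\sum_aG_a\xi_a=0$,
\[
2\sum_a\nE{\xi_a-z}^2\ge\sum_a(\xi_a-z)^\top G_a(\xi_a-z)=1+N\nE z^2\ge1 .
\]
Together with \eqref{eq:gap}, this gives
\[
2-2x^\top Ky=\sum_{e=(a,b)}(\xi_a-\zeta_b)^\top\Pi_e(\xi_a-\zeta_b)
\ge\frac{\kappa\gamma}{12}.
\]
Hence $x^\top Ky\le1-\tau\kappa$, as required.
\end{proof}

Profiles that are far apart are joined by a sequence of small steps.

\begin{lemma}\label{lem:many}
Let $0<\kappa\le1/2$ and $k=2\lceil\log(2/\kappa)/\log(1+\tau/2)\rceil$. If
$G,H$ are profiles with $G_a,H_a\succeq\kappa I$ for all $a$, then there is a
$k$-step transport from $G$ to $H$ with margin $\tau\kappa/2$. Moreover,
$3^k\le\kappa^{-C}$.
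\end{lemma}

\begin{proof}
For $u\in[0,1]$, the profile $G_a(u)=(1-u)G_a+uI$ satisfies
\[
G_a(u)\succeq\frac{\kappa+u}{2}I,\qquad \nS{G_a(u)-G_a(u')}\le|u-u'| .
\]
The same is true for $H$. Put $u_i=\min\{1,\kappa(1+\tau/2)^i-\kappa\}$. Then
$u_0=0$, $u_{k/2}=1$, and $u_{i+1}-u_i\le\tau(\kappa+u_i)/2$. So Lemma
\ref{lem:one}, with $(\kappa+u_i)/2$ in place of $\kappa$, applies to each
consecutive pair in the sequence
\[
G=G(u_0),\ \dots,\ G(1)=H(1),\ \dots,\ H(u_0)=H .
\]
Let $\bg_0,\dots,\bg_k$ be the corresponding stacked matrices and
$K_1,\dots,K_k$ the transports. Their product $K=K_1\cdots K_k$ has the
required support, satisfies $K\bh=\bg$ and $K^\top\bg=\bh$, and obeys
\[
K-\bg\bh^\top=(K_1-\bg_0\bg_1^\top)\cdots(K_k-\bg_{k-1}\bg_k^\top).
\]
Each factor has norm at most $1-\tau\kappa/2$. The bound on $3^k$ holds
because $\tau$ is an absolute constant and $\kappa\le1/2$.
\end{proof}

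The last lemma of this section allows a complete block of samples to be
replaced by a small fraction of it. Let $m\ge2$ divide $s$ and $t$, and
partition $[s]\times[t]$ into $m\times m$ cells. Each cell is the disjoint
union of its $m$ cyclic diagonals. A \textbf{link} is a set
$L\subseteq[s]\times[t]$ that consists of one cyclic diagonal from each cell.

\begin{lemma}\label{lem:link}
Put $\ell=\log(s+t)$. There is a link $L$ such that
\[
|\ip QW|\le Cm\ell^2\nN W
\]
for every $W\in\R^{s\times t}$ that vanishes on $L$ and every
$Q\in\R^{s\times t}$ whose rows and columns have Euclidean norm at most $1$.
\end{lemma}

\textbf{Remark:} By duality, every such $Q$ is within $Cm\ell^2$ in spectral
norm of a matrix supported on $L$. For one fixed $Q$ and independent sampling,
related estimates appear in \cite{Chen}. Here one set serves for all $Q$. The
proof counts sign patterns, in the spirit of \cite{SAJ}, and its second step
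is a form of the max-norm bounds in \cite{FS}.

\begin{proof}
\emph{Step 1: Choice of $L$.} Choose the diagonals independently and
uniformly. A set with $f$ elements in a cell meets at least $f/m$ of its
diagonals. Hence a fixed set $\cF$ is disjoint from $L$ with probability at
most $\exp(-|\cF|/m^2)$.

Let $h_0=\lceil\log_2(s+t)\rceil$, and put $q_h=4^h\lceil60\ell\rceil$ for
$h\in[h_0]$. A \emph{labeling} of level $h$ and size $v$ consists of nonempty
sets $I\subseteq[s]$, $J\subseteq[t]$ with $|I|+|J|=v$, and strings
$\lambda_i,\lambda'_j\in\{\pm1\}^{q_h}$ for $i\in I$, $j\in J$. It determines
the set
\[
\cF=\{(i,j)\in I\times J:\ |\ip{\lambda_i}{\lambda'_j}|>q_h2^{-h}/\pi\}.
\]
There are at most $((s+t)2^{q_h})^v\le e^{q_hv}$ such labelings. We have
$\sum_{h\le h_0}\sum_{v\ge2}e^{q_hv}e^{-2q_hv}<1$. So we can fix $L$ such that,
for all labelings,
\begin{equation}\label{eq:hit}
\cF\cap L=\emptyset\quad\Longrightarrow\quad|\cF|\le2m^2q_hv .
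\end{equation}

\emph{Step 2: Unit vectors.} Let $x_i$ $(i\in I)$ and $y_j$ $(j\in J)$ be unit
vectors with $\ip{x_i}{y_j}=0$ whenever $(i,j)\in L$. We claim that
\begin{equation}\label{eq:unit}
\sum_{i\in I,\,j\in J}\ip{x_i}{y_j}^2\le Cm^2\ell^2(|I|+|J|).
\end{equation}
Fix $h$. Label each vector by the signs of its inner products with $q_h$
independent standard Gaussian vectors. By the random hyperplane identity
\cite{GW}, $\ip{\lambda_i}{\lambda'_j}/q_h$ has mean
$(2/\pi)\arcsin\ip{x_i}{y_j}$. By Hoeffding's inequality, it deviates from its
mean by $2^{-h}/\pi$ or more with probability at most
$2\exp(-q_h4^{-h}/(2\pi^2))\le2(s+t)^{-3}$. So there is a labeling in which no
pair deviates this much. Its set $\cF$ contains every pair with
$|\ip{x_i}{y_j}|\ge2^{-h}$ and no orthogonal pair. In particular it is disjoint
from $L$.

By \eqref{eq:hit}, the pairs with $2^{-h}\le|\ip{x_i}{y_j}|\le2^{1-h}$
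contribute at most $Cm^2\ell(|I|+|J|)$ to the sum. The pairs with
$|\ip{x_i}{y_j}|<2^{-h_0}$ contribute at most $1$. Summing over $h$ proves
\eqref{eq:unit}.

\emph{Step 3: General matrices.} Assume $\nN W=1$. The singular value
decomposition gives $W_{ij}=\ip{x_i}{y_j}$ with
$\sum_i\nE{x_i}^2=\sum_j\nE{y_j}^2=1$. For $1\le f<h_0$ let
$I_f=\{i:2^{-f}<\nE{x_i}\le2^{1-f}\}$, and let
$I_{h_0}=\{i:0<\nE{x_i}\le2^{1-h_0}\}$. Define $J_g$ from the $y_j$ in the same
way. Then $\sum_f4^{-f}|I_f|\le2$ and $\sum_g4^{-g}|J_g|\le2$.

Applying \eqref{eq:unit} to the normalized vectors, and using the hypothesis
on $Q$, we get
\[
\nF{W_{I_f\times J_g}}\le Cm\ell\,2^{-f-g}\sqrt{\max\{|I_f|,|J_g|\}},\qquad
\nF{Q_{I_f\times J_g}}\le\sqrt{\min\{|I_f|,|J_g|\}} .
\]
The Cauchy--Schwarz inequality now gives
\[
|\ip QW|\le Cm\ell\Big(\sum_f2^{-f}\sqrt{|I_f|}\Big)
\Big(\sum_g2^{-g}\sqrt{|J_g|}\Big)\le2Cm\ell h_0 .
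\]
Since $h_0\le3\ell$, the lemma follows.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

Theorems \ref{thm:main} and \ref{thm:three} follow from one auxiliary lemma.
It is a dual certificate argument, and its treatment of the noise follows
\cite{CP,BV}. The certificate need not be supported on $\Omega$; condition
(iii) below makes up for this.

Divide the rows into $N$ groups of size $s$ and the columns into $N$ groups of
size $t$. Write $Z_{ab}$ for the $s\times t$ blocks of a matrix $Z$. Let
$U_a\in\R^{s\times r}$ and $V_a\in\R^{t\times r}$ be the corresponding blocks
of $U$ and $V$, and put
\[
G_a=NU_a^\top U_a,\qquad H_a=NV_a^\top V_a .
\]
Both families have average $I$. When they are positive definite, the matrices
\[
\hat U_a=\sqrt N\,U_aG_a^{-1/2},\qquad \hat V_a=\sqrt N\,V_aH_a^{-1/2}
\]
have orthonormal columns.

\begin{lemma}\label{lem:cert}
Let $B$ be a base graph, let $k\ge1$ and $0<\kappa\le1$, and put
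\[
\cS=\{(a,b):(B^k)_{ab}>0\},\qquad \delta=\tau\kappa^{3/2}3^{-k}/48 .
\]
Suppose that:
\begin{enumerate}
\item[(i)] $\kappa I\preceq G_a,H_a\preceq2I$ for all $a$.
\item[(ii)] There is a $k$-step transport $K$ from $G$ to $H$ with margin
$\tau\kappa/2$.
\item[(iii)] $\Omega$ contains all the diagonal blocks, and every $\Delta$
that vanishes on $\Omega$ satisfies
$\nN{\hat U_a^\top\Delta_{ab}\hat V_b}\le\delta\nN{\Delta_{ab}}$ for all
$(a,b)\in\cS$.
\end{enumerate}
Then every solution of \eqref{eq:nnm} satisfies
$\nF{\hat X-X}\le C3^k\kappa^{-5/2}\sqrt{Nn}\,\epsilon$.
\end{lemma}

\begin{proof}
Write $\hat X-X=\Delta+\Delta'$, where $\Delta$ vanishes on $\Omega$ and
$\Delta'$ is supported on $\Omega$. Both $X$ and $\hat X$ are feasible, so
$\nF{\Delta'}\le2\epsilon$ and $\nN{\Delta'}\le2\sqrt n\,\epsilon$. Put
$Z=(I-UU^\top)\Delta(I-VV^\top)$, and write
\[
\Delta=UP^\top+QV^\top+Z,\qquad P\in\R^{n_c\times r},\ Q\in\R^{n_r\times r}.
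\]
Let $z_{ab}=\nN{Z_{ab}}$. For any permutation $\pi$ of $[N]$ we have
$\sum_az_{a,\pi(a)}\le\nN Z$, as is seen by pairing $Z$ with a contraction
supported on these blocks. Also, $\cS$ is covered by the graphs of $3^k$
permutations.

\emph{Step 1: The diagonal blocks.} Since $\Delta_{aa}=0$, we have
$U_aP_a^\top+Q_aV_a^\top=-Z_{aa}$. By (i), $U_a$ and $V_a$ have spectral norm
at most $\sqrt{2/N}$, and their pseudoinverses $U_a^+,V_a^+$ have spectral
norm at most $\sqrt{N/\kappa}$. Put $M_a=U_a^+Q_a$. Multiplying the equation on
the left by $U_a^+$, and then by $I-U_aU_a^+$, shows that
\[
P_a^\top=-M_aV_a^\top+\tilde P_a,\qquad Q_a=U_aM_a+\tilde Q_a,
\]
where $\tilde P_a=-U_a^+Z_{aa}$ and
$\tilde Q_a=-(I-U_aU_a^+)Z_{aa}(V_a^+)^\top$. Both have nuclear norm at most
$\sqrt{N/\kappa}\,z_{aa}$. It follows that
\[
\Delta_{ab}=T_{ab}+R_{ab},\qquad
T_{ab}=U_a(M_a-M_b)V_b^\top,\qquad
R_{ab}=U_a\tilde P_b+\tilde Q_aV_b^\top+Z_{ab}.
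\]
Here $\nN{R_{ab}}\le\sqrt{2/\kappa}\,(z_{aa}+z_{bb})+z_{ab}$, and therefore
\begin{equation}\label{eq:R}
\sum_{(a,b)\in\cS}\nN{R_{ab}}\le4\cdot3^k\kappa^{-1/2}\nN Z .
\end{equation}

\emph{Step 2: The other blocks.} The matrices $T_{ab}$ and
$\hat U_a^\top T_{ab}\hat V_b$ have the same nuclear norm. For $(a,b)\in\cS$,
condition (iii) thus gives
$\nN{T_{ab}}-\nN{R_{ab}}\le\delta(\nN{T_{ab}}+\nN{R_{ab}})$. As
$\delta\le1/3$,
\begin{equation}\label{eq:T}
\nN{T_{ab}}\le2\nN{R_{ab}},\qquad \nN{\Delta_{ab}}\le3\nN{R_{ab}} .
\end{equation}
Now $\nF{M_a-M_b}\le(N/\kappa)\nN{T_{ab}}$. Every edge of $B$ lies in $\cS$,
because $B$ contains the identity matching. Apply \eqref{eq:gap} with the
value $M_a$ at both vertices labeled $a$, and let $\bar M$ be the mean. By
\eqref{eq:R} and \eqref{eq:T},
\[
\Big(\sum_a\nF{M_a-\bar M}^2\Big)^{1/2}\le C3^k\kappa^{-3/2}N\nN Z .
\]
We have $\Delta=U(P^\top+\bar MV^\top)+(Q-U\bar M)V^\top+Z$. The two matrices
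in parentheses have blocks $(\bar M-M_a)V_a^\top+\tilde P_a$ and
$U_a(M_a-\bar M)+\tilde Q_a$. Consequently
\begin{equation}\label{eq:Delta}
\nF\Delta\le C3^k\kappa^{-3/2}\sqrt N\,\nN Z .
\end{equation}

\emph{Step 3: The certificate.} Let $\hat U,\hat V$ be the block diagonal
matrices with blocks $\hat U_a,\hat V_a$. Then $U=\hat U\bg$ and
$V=\hat V\bh$. By (ii), the matrix $Y=\hat UK\hat V^\top$ satisfies
\[
YV=U,\qquad Y^\top U=V,\qquad\nS{Y-UV^\top}\le1-\tau\kappa/2 .
\]
In particular $\ip{Y-UV^\top}{\Delta}=\ip{Y-UV^\top}{Z}$. Since
$\nS{K_{ab}}\le1$, condition (iii) with \eqref{eq:R} and \eqref{eq:T} gives
\[
|\ip Y\Delta|\le\delta\sum_{(a,b)\in\cS}\nN{\Delta_{ab}}
\le12\,\delta\,3^k\kappa^{-1/2}\nN Z=\frac{\tau\kappa}{4}\nN Z .
\]
The subgradient inequality for the nuclear norm now yields
\[
\nN{X+\Delta}\ge\nN X+\ip{UV^\top}{\Delta}+\nN Z
\ge\nN X+\frac{\tau\kappa}{4}\nN Z .
\]
On the other hand,
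$\nN{X+\Delta}\le\nN{\hat X}+\nN{\Delta'}\le\nN X+2\sqrt n\,\epsilon$. Hence
$\nN Z\le8\sqrt n\,\epsilon/(\tau\kappa)$. The lemma follows from
\eqref{eq:Delta} and $\nF{\Delta'}\le2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\kappa=(1-\theta)/2$, take $k$ from Lemma \ref{lem:many}, and set
\[
m=\lceil8\cdot3^k/\kappa\rceil,\qquad \eta=2\cdot3^k/m\le\kappa/4 .
\]
Fix a base graph $B$ of size $N$ and a link $L$ from Lemma \ref{lem:link}.

\emph{The sample set.} For a permutation $\pi$ of $[N]$, the pairs
$(a,\pi(a))$ with $\pi(a)\ne a$ can be covered by two permutations without
fixed points. If $\pi$ has no fixed point, use $\pi$ twice. If it has two or
more, permute them cyclically and use the result twice. If it has exactly one
fixed point $a$, then $N\ge3$. Choose two other points $b_1\ne b_2$, and for
$i=1,2$ modify $\pi$ so that $b_i\mapsto a\mapsto\pi(b_i)$.

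Apply this to the $3^k$ permutation matrices whose sum is $B^k$, and add the
results. We obtain a nonnegative integer matrix $w$ with zero diagonal and all
row and column sums equal to $2\cdot3^k$. It satisfies $w_{ab}\ge1$ for all
$(a,b)\in\cS$ with $a\ne b$.

Let $\Omega$ contain every diagonal block. In each cell of a block $(a,b)$
with $a\ne b$, let it contain $w_{ab}$ consecutive cyclic diagonals, starting
with the one chosen by $L$. Then $\Omega$ is biregular, with
\[
d_c=(1+\eta)s,\qquad d_r=(1+\eta)t,\qquad\alpha=(1+\eta)/N .
\]

\emph{Conditions (i) and (ii).} Suppose that $X$ satisfies \eqref{eq:hyp}.
Average the first inequality in \eqref{eq:iso} over the columns of group $b$.
Each row of group $a\ne b$ is sampled in a fraction $w_{ab}/m$ of these
columns, so
\[
\Big\Vert(G_b-I)+\sum_a\frac{w_{ab}}m(G_a-I)\Big\Vert_S\le(1+\eta)\theta .
\]
Choosing $b$ to maximize $\nS{G_b-I}$, we find
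\[
\max_b\nS{G_b-I}\le\frac{1+\eta}{1-\eta}\,\theta\le\theta+\kappa=1-\kappa .
\]
The same argument applies to $H$. This proves (i), and Lemma \ref{lem:many}
gives (ii).

\emph{Condition (iii).} By (i), all rows of $\hat U_a$ and $\hat V_b$ have
squared norm at most
\[
\frac{\mu_0r}{\kappa\min\{s,t\}}\le\frac{2\mu_0r}{\kappa d} .
\]
The same bound holds for the rows and columns of $\hat U_aF\hat V_b^\top$
whenever $\nS F\le1$. If $\Delta$ vanishes on $\Omega$ and $(a,b)\in\cS$, then
$\Delta_{ab}$ vanishes on $L$. Lemma \ref{lem:link} and \eqref{eq:hyp} give
\[
\nN{\hat U_a^\top\Delta_{ab}\hat V_b}
=\max_{\nS F\le1}\ip{\hat U_aF\hat V_b^\top}{\Delta_{ab}}
\le Cm\ell^2\sqrt{\frac{\mu_0r}{\kappa d}}\,\nN{\Delta_{ab}}
\le\frac{Cm}{\sqrt{\kappa\Lambda}}\nN{\Delta_{ab}} .
\]
The numbers $3^k$, $m$ and $1/\delta$ are bounded by fixed powers of
$1/\kappa\ge2$. So (iii) holds if $\Lambda$ is a large enough fixed power of
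$1/\kappa$. Since $N\le2/\alpha$, Lemma \ref{lem:cert} gives the stated error
bound, after increasing this power if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By transposing, we may assume that $d=d_c$. Put $\beta=(\theta-1/3)/2$, so
that $0<\beta<1/3$. Let $\nu>0$ be small in terms of $\theta$, and let
$C_\theta$ be large in terms of $\nu$. Let $J$ be the set of columns sampled in
row $1$, and let $R$ be the set of rows sampled in some column of $J$. Then
$|J|=d_r$ and $|R|\le d_rd_c$.

Define weights $c_1=0$, $c_i=2/3$ for $i\in R\setminus\{1\}$, and $c_i=1$ for
$i\notin R$. Put $c'_j=2/3$ for $j\in J$, and $c'_j=1$ otherwise. Let
$\xi_i,\xi'_j$ be independent uniform row vectors in $\{\pm1\}^r$. Define
$P\in\R^{n_r\times r}$ and $Q\in\R^{n_c\times r}$ by
\[
P^1=\sqrt{(2/3+\beta)d}\;(1,0,\dots,0),\qquad
P^i=\sqrt{c_i}\,\xi_i\ \ (i\ne1),\qquad Q^j=\sqrt{c'_j}\,\xi'_j .
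\]
For each column $j$, Bernstein's inequality and a $1/4$-net of the unit sphere
(see \cite{Ver}) show that the bound
\[
\Big\Vert\frac1{d_c}\sum_{i:(i,j)\in\Omega}c_i(\xi_i^\top\xi_i-I)\Big\Vert_S\le\nu
\]
fails with probability at most $p=2\cdot9^re^{-c\nu^2d}$. The same holds for
the analogous bound for each row. Each of these events shares random variables
with fewer than $d_rd_c$ others, and $epd_rd_c\le1$. By the Lov\'asz local
lemma \cite{AS}, we can fix signs for which all the bounds hold.

Consider the matrices
\[
A_j=\frac1{d_c}\sum_{i:(i,j)\in\Omega}P^{i\top}P^i,\qquad
A'_i=\frac1{d_r}\sum_{j:(i,j)\in\Omega}Q^{j\top}Q^j .
\]
Row $1$ contributes to $A_j$ only if $j\in J$, and then all the other rows in
the sum have weight $2/3$. Hence the eigenvalues of all $A_j$ and $A'_i$ lie in
$[2/3-2\nu,\ 4/3+\beta+\nu]$. Also $\nS{A'_1}\le2/3+\nu$. By biregularity,
$P^\top P/n_r$ is the average of the $A_j$, so
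\[
\nS{P^\top P/n_r-I}\le\nu+|R|/n_r+d/n_r\le3\nu .
\]
Similarly $\nS{Q^\top Q/n_c-I}\le3\nu$.

Set $U=P(P^\top P)^{-1/2}$, $V=Q(Q^\top Q)^{-1/2}$ and $X=UV^\top$. Then $X$
has rank $r$, and for small enough $\nu$,
\[
\theta_\Omega(X)\le\tfrac13+\beta+C\nu\le\theta,\qquad
\mu_0r\le(1+C\nu)\max\{r,(\tfrac23+\beta)d\}\le d .
\]
Suppose that $X$ solves \eqref{eq:nnm} with $\epsilon=0$. Then some subgradient
$Y$ of the nuclear norm at $X$ is supported on $\Omega$. It satisfies $YV=U$
and $\nS Y\le1$. The first row of $YV=U$ gives $\nE{U^1}\le\nS{V_J}$, where
$V_J$ consists of the rows of $V$ indexed by $J$. However,
\[
\nE{U^1}^2\ge(\tfrac23+\beta-C\nu)\,\alpha,\qquad
\nS{V_J}^2\le(\tfrac23+C\nu)\,\alpha .
\]
For small $\nu$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Take $B$ from Lemma \ref{lem:base}, and let $\Omega$ be the union of the
complete blocks $(a,b)$ with $B_{ab}=1$. Then $d_c=3s$, $d_r=3t$ and
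$\alpha=3/N$. Put $\theta_0=\tau/(12C_0)$. If $\theta_\Omega(X)\le\theta_0$,
then \eqref{eq:iso} says that
\[
\Big\Vert\sum_aB_{ab}(G_a-I)\Big\Vert_S\le3\theta_0\ \text{ for all }b,\qquad
\Big\Vert\sum_bB_{ab}(H_b-I)\Big\Vert_S\le3\theta_0\ \text{ for all }a .
\]
For each unit vector $y$, apply Lemma \ref{lem:base} to the vectors with
entries $y^\top(G_a-I)y$ and $y^\top(H_b-I)y$. This gives
$\nS{G_a-I},\nS{H_a-I}\le\tau/4$. We now use Lemma \ref{lem:cert} with
$\kappa=1/2$ and $k=1$. Condition (i) is clear, and (ii) follows from Lemma
\ref{lem:one}. Condition (iii) holds because $\Delta_{ab}=0$ for
$(a,b)\in\cS$. This proves the error bound.

If $r\le\min\{s,t\}$, choose all the matrices $\sqrt N\,U_a$ and
$\sqrt N\,V_a$ to have orthonormal columns. Then $\theta_\Omega(X)=0$. The last
assertion follows because $\theta_\Omega$ is continuous on the matrices of
rank $r$.
\end{proof}

\section{Conclusions and Future Work}

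Under the assumptions on the matrix that are used in \cite{BV}, nuclear norm
minimization can succeed with degree nearly linear in $\mu_0r$, over the whole
range $\theta<1$ and with an error bound of the same order. For $\theta>1/3$,
no large biregular graph can improve on this by more than a constant depending
on $\theta$ and a power of a logarithm.

Several questions remain. We do not know whether any logarithm is needed in
\eqref{eq:hyp}, or whether a link as in Lemma \ref{lem:link} can be
constructed deterministically in time polynomial in its size. Coherence is
unnecessary for $\theta\le\theta_0$ and necessary for $\theta>1/3$, and we have
not located the transition between the two. Theorem \ref{thm:lower} concerns
nuclear norm minimization only. Finally, Theorem \ref{thm:three} does not
explain the experiments in \cite{BV}, although the number $3r$ is the same.
Those experiments use Ramanujan graphs and random matrices, which need not have
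a small isotropy constant at that degree.

\section*{Appendix}

We show that if $r\ge2$ and $\alpha<1$, then assumption (A2) over all subsets
forces $\theta\ge\cos(\pi\alpha)$. Project the rows of $U$ onto their first two
coordinates. Order the projections cyclically by their angles modulo $\pi$,
giving zero vectors any angle. The angular widths of the $n_r$ windows of $d_c$
consecutive vectors add up to $\pi(d_c-1)$, so some window has width at most
$\pi\alpha$. In this window, the sum of the squared components perpendicular to
the bisector is at most $\tan^2(\pi\alpha/2)$ times the sum along it.
Assumption (A2) for the window gives
$(1-\theta)/(1+\theta)\le\tan^2(\pi\alpha/2)$, which is the claim.

\end{document}
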